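# Fisher Information from Any Compressor: Nearly Optimal Error Bounds for Smooth Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Rojas use context-tree weighting to estimate the Fisher information rate of a finite-alphabet, finite-memory source from simulator output. We determine, up to logarithmic factors, what an arbitrary compressor guarantees for this task. The source may have any observation space and unbounded memory, and it need not be stationary or mixing. We assume that the rate exists and that the one-step log-likelihoods have $\beta\ge2$ parameter derivatives with uniformly sub-exponential tails. Given a compressor with redundancy at most $R$ on files of simulated runs, we construct an estimator that uses $n$ observations in runs of lengths $T$ and $2T$. Apart from the bias of truncating at horizon $T$, its mean error is at most of order
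$$\big(n^{-1/2}+R/n\big)^{1-1/\beta}+\sqrt{T/n}+TR/n,$$
with logarithmic factors in the last two terms only. In the worst case over compressors, no term can be improved by more than such factors. This converse allows adaptive simulation, and it holds for stationary Markov sources of order $T\ge3\log_2n$ on sixteen letters. As applications, we obtain the rate $n^{-(\beta-1)/(2\beta)}$, which is optimal even for a single coin, for three smoothly parameterized stationary classes with densities bounded above and below: tree sources, finite hidden Markov models, and sufficiently smooth nonparametric state-space models with continuous observations.

**Index Terms.** Fisher information, universal source coding, redundancy, minimax estimation, simulation-based inference, state-space models.

## I. Introduction

The Fisher information fixes the Cramér–Rao bound, and through it the amount of data an experiment needs. Many dynamic models can be run at any parameter value but have no computable likelihood. Their Fisher information must be estimated from the runs.

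Existing methods fall into three groups. The first exploits a known structure, such as a state-space form [2] or Gaussian summary statistics [3]. The second treats independent samples and measures the curvature of a divergence, estimated from a graph [4] or by a neural network [5]. The third uses compression. Shi and Rojas [1] combine the curvature identity with the divergence estimator of Cai, Kulkarni and Verdú [6], which is built on context-tree weighting (CTW) [7]. They prove a mean error of order $n^{-1/3}$ for stationary finite-alphabet Markov sources with four parameter derivatives. Their analysis assumes a fixed context tree and a separation gap, and its constants depend on the working depth. They leave infinite memory and continuous observations open.

A more general question lies behind both open problems. Good compressors exist for many classes besides tree sources. *If the output of a simulator can be compressed, how accurately can its Fisher information rate be estimated?* We show that for smooth sources the answer is governed by
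$$\mathcal E(n,R,T):=\Big(\frac1{\sqrt n}+\frac Rn\Big)^{1-1/\beta}+\sqrt{\frac Tn}+\frac{TR}{n}.\tag{1}$$
Here $n$ is the simulation budget, $R$ the redundancy of the compressor, $T$ the memory horizon and $\beta$ the number of parameter derivatives.

Two consequences stand out. First, when the memory is short, redundancy up to order $\sqrt n$ does not affect the rate. This leaves room for infinite-dimensional model classes. Second, memory has a price that no compressor removes. A source with memory $L$ can infer its own parameter from its past to within about $L^{-1/2}$, and it can confine part of its behaviour to that window. Finite differences must then use steps of that size, even when the transition probabilities are polynomials in the parameter.

Several ingredients are known.

- The conversion of a code into a density estimate is used by Yang and Barron [9].
- The variational formula for the Kullback–Leibler (KL) divergence is that of Nguyen, Wainwright and Jordan [10].
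- Han, Jiang and Wu [11] bound *prediction* risk by a redundancy term and a memory term.
- For functionals of independent data, Balakrishnan, Kennedy and Wasserman [12] show that an error quadratic in that of a black-box pilot is optimal. Our worst case over compressors follows the same viewpoint.
- The exponent $(\beta-1)/(2\beta)$ is classical for noisy finite differences [13].
- Part of our converse uses the idea of channel resolvability [14].

To our knowledge, the law (1) and the memory obstruction are new. The contributions are:

1. An estimator that needs only simulator runs and conditional code lengths.
2. A finite-sample error bound of the form (1), plus a truncation bias, under smoothness and compressibility alone.
3. A converse, in the worst case over compressors, that matches the first term of (1) within a constant and the other two within logarithmic factors.
4. The optimal single-coin rate for tree sources, hidden Markov models and nonparametric state-space models, under the conditions of Section V.

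Section II states the problem and Section III constructs the estimator. Section IV gives the bounds, Section V the applications, and Section VI the conclusion. The proofs are in the appendices.

*Notation.* Logarithms are natural unless a base is shown. We write $[x]:=\max\{-1,\min\{1,x\}\}$, and $\|\cdot\|_2$ for the $L^2$ norm under the target law $P_0$. Unless stated otherwise, constants $C$ depend only on $\beta$ and $B$ of Assumption II.2 and may change from line to line.

## II. Problem Formulation

### A. The Fisher Information Rate

Let $\mathcal Y$ be a measurable space with a $\sigma$-finite reference measure. A *source* is a family of process laws $P_\theta$, $\theta\in[-1,1]$, given by positive conditional densities $p_\theta(y_t\mid y_{1:t-1})$. The law of $Y_{1:T}$ is $P_\theta^{(T)}$, with density $p_\theta^{(T)}$. The target parameter is $\theta=0$. Put
$$g_t(\theta):=\log p_\theta(Y_t\mid Y_{1:t-1}),\qquad I_t:=\mathbb E_0\,g_t'(0)^2 .$$
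Under Assumption II.2 the scores $g_t'(0)$ are martingale differences (Lemma A.1). The Fisher information of $Y_{1:T}$ is therefore $J^{(T)}=\sum_{t\le T}I_t$.

**Definition II.1.** The *Fisher information rate* is $I:=\lim_{T\to\infty}J^{(T)}/T$, which we assume to exist. The *truncation bias* at horizon $T$ is
$$\eta(T):=\Big|\frac{J^{(2T)}-J^{(T)}}{T}-I\Big| .$$

Existence of the rate gives $\eta(T)\to0$, and clearly $\eta(T)\le\sup_{t>T}|I_t-I|$. For a stationary Markov source of order at most $L$, we have $I_t=I$ for $t>L$, so $\eta(T)=0$ for $T\ge L$.

We treat a scalar parameter. In a fixed dimension $d$, the results apply along the directions $e_k$ and $(e_k+e_l)/\sqrt2$, and the matrix is recovered linearly as in [1], [4]. This changes only the constants.

### B. Assumptions

**Assumption II.1 (Simulator access).** A *run* at $\theta$ produces a fresh trajectory $Y_1,Y_2,\dots$ with law $P_\theta$ until it is stopped. Runs are made one after another and contain at most $n$ observations in total. The parameter of each run, and the decision to stop it, may depend on everything observed so far.

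**Assumption II.2 (Smoothness).** For an integer $\beta\ge2$, each $g_t$ is $\beta$ times continuously differentiable. The envelope
$$G_t:=\max_{1\le j\le\beta}\ \sup_{|\vartheta|\le1}|g_t^{(j)}(\vartheta)|$$
satisfies $\mathbb E_\theta\,e^{G_t/B}\le2$ for all $t$ and $\theta$.

**Assumption II.3 (Compressibility).** A *compressor* is available. For each $\theta$ and all integers $H,N\ge1$ with $NH\le n$, it specifies a probability density $Q_{\theta,H,N}$ on files of $N$ runs of length $H$. For some $R\ge1$, its redundancy satisfies
$$D\big((P_\theta^{(H)})^{\otimes N}\,\big\|\,Q_{\theta,H,N}\big)\le R .$$

Our estimator does not use the adaptivity permitted by Assumption II.1, but the converse allows it. Assumption II.2 admits unbounded scores, such as those of Gaussian autoregressions. In Assumption II.3 the compressor may ignore $\theta$, as CTW does. If the source is one of $M$ known candidates, their uniform mixture has redundancy at most $\log M$.

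### C. Problem Statement

Given the simulator and the compressor, we seek an estimate $\widehat I$ with small mean error $\mathbb E|\widehat I-I|$. We also ask for the smallest error that Assumptions II.1–II.3 can guarantee.

## III. Compression-Based Estimation of the Fisher Information

The estimator uses two step sizes. Code lengths provide log-likelihood ratios at a large *pilot step*. These are interpolated down to a small *evaluation step*, where fresh runs turn them into divergence estimates.

### A. Polynomial Structure of the Log-Likelihood Ratio

Fix a run length $H$ and write
$$\ell_\theta:=\log\frac{p_\theta^{(H)}(Y_{1:H})}{p_0^{(H)}(Y_{1:H})},\qquad D(\theta):=D\big(P_0^{(H)}\|P_\theta^{(H)}\big)=-\mathbb E_0\ell_\theta .$$
A Taylor expansion of each summand of $\ell_\theta$ leaves a total remainder of order $H\theta^\beta$. Normalization of the conditional densities gives a better bound, with no mixing condition.

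**Lemma III.1 (Polynomial approximation).** *Under Assumption II.2 there is a polynomial $\Pi(\theta)$ of degree at most $\beta$, with $\Pi(0)=0$ and coefficients that are functions of $Y_{1:H}$, such that for $0\le\theta\le\min\{H^{-1/2},1/(12B)\}$,*
$$\|\ell_\theta-\Pi(\theta)\|_2\le C\sqrt H\,\theta^\beta,\qquad |D(\theta)+\mathbb E_0\Pi(\theta)|\le CH\theta^{\beta+1}.$$
*The coefficient of $\theta^2$ in $-\mathbb E_0\Pi(\theta)$ is $J^{(H)}/2$.*

### B. Likelihood Ratios from Code Lengths

Choose an integer working horizon $T$ with $1\le T\le n/\log^6n$, and set
$$\bar\varepsilon:=(T\log^6n)^{-1/2},\qquad h:=\min\{n^{-1/(2\beta)},\bar\varepsilon\}.$$
Choose a nonempty set $\mathcal S\subset[h,\bar\varepsilon]$ of at most $\log n$ pilot steps, and put
$$N:=\Big\lfloor\frac{n}{6(\beta+1)T}\Big\rfloor,\qquad N_0:=\Big\lfloor\frac N{|\mathcal S|}\Big\rfloor .$$

**Definition III.1 (Frozen code).** Draw $i$ uniformly from $\{0,\dots,N_0-1\}$ and simulate $i$ runs of length $H$ at $\theta$. The *frozen code* $\widehat p_\theta$ is the conditional density of run $i+1$ under $Q_{\theta,H,N_0}$, given these runs.

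The chain rule for the KL divergence gives
$$\mathbb E\,D\big(p_\theta^{(H)}\|\widehat p_\theta\big)\le R/N_0.\tag{2}$$

Let $\lambda_0,\dots,\lambda_\beta$ be the Lagrange basis polynomials for the nodes $0,\dots,\beta$. For $\varepsilon\in\mathcal S$ and $0\le\theta\le\beta h$, define the following functions of a run:
$$\widehat\ell_{i\varepsilon}:=\Big[\log\frac{\widehat p_{i\varepsilon}}{\widehat p_0}\Big],\qquad f_{\varepsilon,\theta}:=\Big[\sum_{i=1}^\beta\lambda_i(\theta/\varepsilon)\,\widehat\ell_{i\varepsilon}\Big].\tag{3}$$

### C. Variational Estimation of the Divergence

The sample mean of $-f_{\varepsilon,\theta}$ would inherit the pilot's error to first order. We use instead the functional of [10],
$$V_\theta(f):=1-\mathbb E_0f-\mathbb E_\theta e^{-f}.$$
With $\psi(z):=e^z-1-z$, it satisfies
$$D(\theta)-V_\theta(f)=\mathbb E_0\,\psi(\ell_\theta-f)\ge0.\tag{4}$$
The gap is quadratic in the pilot's error. Since it is also nonnegative, the pilot step can be selected by maximization.

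Let $\widehat V_\theta$ be the empirical version of $V_\theta$, computed from $N$ fresh runs at $0$ and $N$ fresh runs at $\theta$. Set
$$\widehat D(\theta):=\max_{\varepsilon\in\mathcal S}\widehat V_\theta(f_{\varepsilon,\theta}).\tag{5}$$

### D. Recovery of the Fisher Information

Let $\omega_1,\dots,\omega_\beta$ solve the Vandermonde system $\sum_j\omega_jj^m=2\cdot\mathbf 1\{m=2\}$ for $m=1,\dots,\beta$.

**Algorithm 1 (Fisher information rate from a compressor).** Carry out Steps 1–3 for each $H\in\{T,2T\}$, and then Step 4.

1. Build frozen codes at $0$ and at $i\varepsilon$, for $1\le i\le\beta$ and $\varepsilon\in\mathcal S$.
2. Simulate $N$ fresh runs at each of $0,h,\dots,\beta h$, and compute $\widehat D(jh)$ for $1\le j\le\beta$ by (3) and (5).
3. Set $\widehat J^{(H)}:=h^{-2}\sum_{j=1}^\beta\omega_j\widehat D(jh)$.
4. Return $\widehat I:=(\widehat J^{(2T)}-\widehat J^{(T)})/T$.

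Each value of $H$ uses at most $2(\beta+1)N$ runs, so the total number of observations is at most $n$.

## IV. Finite-Sample Analysis and Optimality

### A. Upper Bound

In this subsection, Assumptions II.1–II.3 hold, $1\le T\le n/\log^6n$, and $n\ge n_0(\beta,B)$.

**Proposition IV.1 (Local KL error).** *For $H\in\{T,2T\}$ and $\theta\in\{h,\dots,\beta h\}$,*
$$\frac1T\,\mathbb E|\widehat D(\theta)-D(\theta)|\le C\left\{\frac h{\sqrt n}+\frac{|\mathcal S|}{n}+h^2\min_{\varepsilon\in\mathcal S}\Big(\frac{|\mathcal S|R}{n\varepsilon^2}+\varepsilon^{2\beta-2}\Big)\right\}.$$

The compressor's contribution carries the factor $h^2$, so the division by $h^2$ in Step 3 does not amplify it.

**Theorem IV.2 (Fisher information from compression).**

*(a) With the single pilot step $\varepsilon=\min\{(R/n)^{1/(2\beta)},\bar\varepsilon\}$, Algorithm 1 satisfies*
$$\mathbb E|\widehat I-I|\le C\,\mathcal E(n,R,T\log^6n)+\eta(T).$$

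*(b) With the dyadic set $\mathcal S=\{2^kh:k\ge0\}\cap[h,\bar\varepsilon]$, which does not depend on $R$, the same bound holds with $R\log n$ in place of $R$.*

*The constant $C$ depends only on $\beta$ and $B$.*

The proofs are in Appendix B.

**Remark IV.1 (Role of the two steps).** With $\varepsilon=h$, the bound would contain $R/(nh^2)+h^{\beta-1}$, whose minimum over $h$ is of order $(R/n)^{(\beta-1)/(\beta+1)}$. Separating the steps improves the exponent to $(\beta-1)/\beta$.

### B. Converse

**Theorem IV.3 (Lower bound).** *For each integer $\beta\ge2$ there are constants $B_0,c,n_0>0$ such that the following statements hold for $n\ge n_0$.*

*(a) Let $R\ge2$, let $L\ge3\log_2n$ be an integer, and let*
$$0<\Delta\le c\min\{1,\mathcal E(n,R,L/\log n)\}.$$
*There is a family of at most $e^R$ sources with these properties:*

1. *Each is a stationary Markov source of order at most $L$ on sixteen letters, with all transition probabilities at least $2^{-9}$.*
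2. *Each satisfies Assumption II.2 with $B=B_0$, and $|I_t-I|\le\Delta$ for every $t$.*
3. *One compressor satisfies Assumption II.3 for the whole family.*
4. *Every estimator obeying Assumption II.1, even one that knows the family, has $\mathbb E|\widehat I-I|\ge\Delta/4$ on some member.*

*(b) There are two memoryless binary sources satisfying Assumption II.2 with $B=B_0$ such that every estimator has mean error at least $c\,n^{-(\beta-1)/(2\beta)}$ on one of them.*

The proof is in Appendix C. Part (b) is the classical finite-difference bound, included as a benchmark.

### C. The Minimax Law

Fix $\beta$ and $B\ge B_0$, and let $\mathcal C$ be a class of sources. Let $\mathcal C(Q,R)$ consist of its members that satisfy Assumptions II.2 and II.3 with the compressor $Q$. The error guaranteed by redundancy $R$ is
$$\mathcal M(n,R,\mathcal C):=\sup_Q\ \inf_{\widehat I}\ \sup_{\mathcal C(Q,R)}\mathbb E|\widehat I-I| .$$

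**Corollary IV.4.**

*(a) (Finite memory.) Let $\mathcal C$ be the stationary Markov sources of order at most $L$. Suppose that $n$ is large, $3\log_2n\le L\le n/\log^6n$ and $2\le R\le n/L$. Then, for some $c'>0$ depending only on $\beta$,*
$$c'\,\mathcal E(n,R,L/\log n)\le\mathcal M(n,R,\mathcal C)\le C\,\mathcal E(n,R,L\log^6n).$$

*(b) (Power-law convergence.) Let $\mathcal C$ be the sources with $|I_t-I|\le t^{-\alpha}$ for all $t$, where $\alpha>0$. For $0<\gamma<1$, we have $\mathcal M(n,n^\gamma,\mathcal C)=n^{-\kappa+o(1)}$, where*
$$\kappa=\min\Big\{\frac{\beta-1}{2\beta},\ \frac{(1-\gamma)(\beta-1)}{\beta},\ \frac{\alpha}{2\alpha+1},\ \frac{(1-\gamma)\alpha}{\alpha+1}\Big\}.$$

If $L$ in part (a) is at most a fixed power of $\log n$, the single-coin rate is guaranteed exactly when $R=O(\sqrt n)$.

**Remark IV.2 (Simulation budget).** In the range of part (a), and up to logarithmic factors, error $\Delta$ costs
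$$\Delta^{-2\beta/(\beta-1)}+R\,\Delta^{-\beta/(\beta-1)}+L\,\Delta^{-2}+LR\,\Delta^{-1}$$
simulated observations. At a given redundancy, the price of memory is therefore linear. It is present even when the source is one of two known candidates.

## V. Applications

Both results use the dyadic set $\mathcal S$. Their proofs are in Appendix D.

### A. Tree Sources

**Corollary V.1.** *Let $\mathcal Y$ be finite and let Assumption II.2 hold. Suppose that each $P_\theta$ is a stationary tree source with at most $S$ leaves and depth at most $L$. With CTW as the compressor, and for $n\ge n_0(\beta,B,S,|\mathcal Y|)$,*
$$\mathbb E|\widehat I-I|\le C\,n^{-(\beta-1)/(2\beta)}$$
*for every working horizon with $\max\{1,L\}\le T\le n^{1/\beta}/\log^6n$.*

The tree may vary with $\theta$, no separation gap is needed, and $C$ does not depend on $T$. After restricting and rescaling the parameter, the regularity conditions of [1] imply Assumption II.2 with $\beta=3$. Their additional fourth-derivative condition gives $\beta=4$. The resulting rates are $n^{-1/3}$ and $n^{-3/8}$, compared with $n^{-1/4}$ and $n^{-1/3}$ in [1].

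### B. Hidden States and Continuous Observations

Let $(X_t)$ be a stationary Markov chain on $\mathcal X$ with transition density $\mathsf a_\theta(x,x')$. Given the chain, the observations $Y_t$ are independent with densities $\mathsf b_\theta(X_t,\cdot)$. Densities are taken with respect to the uniform probability measures.

**Corollary V.2.** *Suppose that $\mathsf a_\theta$ and $\mathsf b_\theta$ take values in $[\delta,1/\delta]$ for some $\delta>0$. Suppose also that they are $\beta$ times continuously differentiable in $\theta$ in the supremum norm, with derivatives bounded by $1/\delta$. Assume one of the following:*

1. *$\mathcal X$ and $\mathcal Y$ are finite.*
2. *$\mathcal X=[0,1]^k$, $\mathcal Y=[0,1]^{k'}$, and all $\mathsf a_\theta,\mathsf b_\theta$ lie in Hölder balls of fixed radius and of order $s>(k+\max\{k,k'\})/2$.*

*Then there is a compressor, depending only on $\mathcal Y$ and $n$, for which Algorithm 1 with $T=\lceil\log^2n\rceil$ satisfies*
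$$\mathbb E|\widehat I-I|=O\big(n^{-(\beta-1)/(2\beta)}\big).$$

The estimator is not told the number of hidden states or their dimension. No rank or identifiability condition is imposed, and the speed of forgetting does not affect the exponent. Case 1 includes the hidden-state source studied numerically in [1], for every $\beta$.

## VI. Conclusion

For smooth sources, a bound on coding redundancy yields a bound on the error in the Fisher information rate, whatever the observation space and the dependence structure. The relation is (1), plus the truncation bias, and it is sharp up to logarithmic factors in the memory terms.

The converse is a worst case over compressors, so a particular model class may permit a better rate. The user must supply $\beta$ and $T$. We have not optimized the logarithmic factors or the dependence on the parameter dimension, and we have not tested the estimator numerically. Its running time is governed by that of the compressor, and the mixtures used for Corollary V.2 are not claimed to be efficient.

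## Appendix A. Estimates for the Log-Likelihood Ratio

**Lemma A.1.** *Under Assumption II.2, the variables $g_t'(\vartheta)$ are martingale differences under $P_\vartheta$. For $0\le\theta\le H^{-1/2}$, $q\ge2$ and $\vartheta\in\{0,\theta\}$,*
$$\|\ell_\theta\|_{L^q(P_\vartheta)}\le Cq^2\theta\sqrt H.\tag{6}$$
*If $H\le2T$, $0\le\theta\le\beta\bar\varepsilon$ and $n\ge n_0(\beta,B)$, then*
$$\mathbb E_\vartheta\big(\ell_\theta^2\,\mathbf 1\{|\ell_\theta|>1\}\big)\le\tau:=n^{-8}.\tag{7}$$

*Proof.* Under $P_\vartheta$, the variable $(e^{g_t(\vartheta+s)-g_t(\vartheta)}-1)/s$ has conditional mean zero given the past. For $|s|\le1/(2B)$ it is dominated by the integrable variable $G_te^{G_t/(2B)}$. Letting $s\to0$ proves the first claim.

Taylor's theorem at $\vartheta$ gives
$$|\ell_\theta|\le\theta\Big|\sum_{t\le H}g_t'(\vartheta)\Big|+\frac{\theta^2}2\sum_{t\le H}G_t .$$
Assumption II.2 gives $\|G_t\|_{L^q}\le Cq$. For martingale differences $d_t$, the inequalities of Burkholder [15] and Minkowski give
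$$\Big\|\sum_td_t\Big\|_{L^q}\le(q-1)\Big(\sum_t\|d_t\|_{L^q}^2\Big)^{1/2}.$$
Since $\theta^2H\le\theta\sqrt H$, inequality (6) follows.

For (7), take $q=\log n$. The right side of (6) is then at most $C/\log n$, which is below $e^{-8}$ for large $n$. Hence $\mathbb E_\vartheta|\ell_\theta|^q\le n^{-8}$. ∎

*Proof of Lemma III.1.* Fix $t$ and write $G=G_t$. Decompose
$$u(\theta):=g_t(\theta)-g_t(0)=\pi(\theta)+r(\theta),$$
where $\pi$ is the Taylor polynomial of degree $\beta-1$. For $0\le\theta\le1$ we have $|\pi|\le2G\theta$ and $|r|\le G\theta^\beta$.

Let $\varpi$ be the Taylor polynomial of degree $\beta$ of $e^{\pi(\theta)}-1$. Apply Taylor's theorem to $e^\pi$, and use the identity
$$e^{\pi+r}-e^\pi-r=(e^\pi-1)r+e^\pi(e^r-1-r).$$
This gives
$$e^u-1=\varpi+r+z,\qquad|z|\le C(1+G)^{\beta+1}e^{3G\theta}\theta^{\beta+1}.$$
For $\theta\le1/(12B)$, Assumption II.2 yields $\|z\|_2\le C\theta^{\beta+1}$.

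Let $\mathsf E_t$ denote conditional expectation given $Y_{1:t-1}$ under $P_0$. Since $\mathsf E_te^u=1$, we have $\mathsf E_tr=-\mathsf E_t\varpi-\mathsf E_tz$. Therefore
$$u=(\pi-\mathsf E_t\varpi)+(r-\mathsf E_tr)-\mathsf E_tz .$$
Now sum over $t\le H$.

- The first terms define $\Pi(\theta)$.
- The second terms are martingale differences. Their sum has mean zero and norm at most $C\sqrt H\theta^\beta$.
- The sum of the third terms has norm at most $CH\theta^{\beta+1}\le C\sqrt H\theta^\beta$.

This proves both inequalities. Finally, $u=\theta g_t'(0)+O(G\theta^2)$ gives
$$D(\theta)=\sum_{t\le H}\mathbb E_0(e^u-1-u)=\tfrac12J^{(H)}\theta^2+O(H\theta^3).$$
Since $\beta+1\ge3$, comparison as $\theta\downarrow0$ identifies the quadratic coefficient. ∎

## Appendix B. Proof of the Upper Bound

For $n\ge n_0(\beta,B)$, Lemmas III.1 and A.1 apply throughout $[0,\beta\bar\varepsilon]$. Moreover, $N\ge n/(CT)$ and $N_0\ge n/(CT|\mathcal S|)$.

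*Proof of Proposition IV.1.*

*Step 1 (code-length differences).* Let $\vartheta=i\varepsilon$ be a pilot node. We use the elementary inequality $\min\{2,|\log x|\}\le4|\sqrt x-1|$. On the event $\{|\ell_\vartheta|\le1\}$ it gives
$$|\widehat\ell_\vartheta-\ell_\vartheta|\le4\Big|\sqrt{\widehat p_0/p_0^{(H)}}-1\Big|+4\Big|\sqrt{\widehat p_\vartheta/p_\vartheta^{(H)}}-1\Big| .$$
On the same event, $p_0^{(H)}\le e\,p_\vartheta^{(H)}$. On its complement, $|\widehat\ell_\vartheta-\ell_\vartheta|\le2|\ell_\vartheta|$. Now use $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$, together with (2), (7) and $\tau\le R/N_0$. We obtain
$$\mathbb E\|\widehat\ell_\vartheta-\ell_\vartheta\|_2^2\le CR/N_0,\tag{8}$$
where the expectation is over the frozen codes.

*Step 2 (interpolation).* Write $\lambda_i=\lambda_i(\theta/\varepsilon)$. For $i\ge1$ the polynomial $\lambda_i(\cdot)$ vanishes at zero, and $\theta/\varepsilon\le\beta$. Hence $|\lambda_i|\le Ch/\varepsilon$.

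Interpolation reproduces $\Pi$, and $\Pi(0)=0$. With all sums over $1\le i\le\beta$, it follows that
$$\sum_i\lambda_i\widehat\ell_{i\varepsilon}-\ell_\theta=\sum_i\lambda_i(\widehat\ell_{i\varepsilon}-\ell_{i\varepsilon})+\sum_i\lambda_i\big(\ell_{i\varepsilon}-\Pi(i\varepsilon)\big)-\big(\ell_\theta-\Pi(\theta)\big).$$
Put $f^*:=[\ell_\theta]$ and $d(f):=\|f-f^*\|_2^2$. Clipping is 1-Lipschitz, so (8), Lemma III.1 and $h\le\varepsilon$ give
$$\mathbb E\,d(f_{\varepsilon,\theta})\le C\frac{h^2}{\varepsilon^2}\Big(\frac R{N_0}+T\varepsilon^{2\beta}\Big).\tag{9}$$

*Step 3 (the variational gap).* Let $|f|\le1$ and write $\Gamma(f):=D(\theta)-V_\theta(f)$. On $\{|\ell_\theta|\le1\}$ we have $\ell_\theta=f^*$, and $z^2/4\le\psi(z)\le2z^2$ for $|z|\le2$. On the complement,
$$0\le\psi(\ell_\theta-f)\le e\cdot e^{\ell_\theta}+2|\ell_\theta| .$$
By (7), the integral of this bound over the complement under $P_0$ is at most $5\tau$. Thus (4) and (7) give
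$$\tfrac14d(f)-\tau\le\Gamma(f)\le2d(f)+5\tau .\tag{10}$$
The same splitting gives $\mathbb E_\theta(f-f^*)^2\le e\,d(f)+4\tau$.

*Step 4 (sampling error and selection).* Condition on the frozen codes, so that the candidates $f=f_{\varepsilon,\theta}$ are fixed. Put
$$\Xi:=(\widehat V_\theta-V_\theta)(f^*),\qquad Z_f:=(\widehat V_\theta-V_\theta)(f)-\Xi .$$
The evaluation runs are independent, and $x\mapsto e^{-x}$ is Lipschitz on $[-1,1]$. By (6) and Step 3,
$$\mathbb E\,\Xi^2\le\frac{CTh^2}N,\qquad\mathbb EZ_f^2\le\frac{C(d(f)+\tau)}N.\tag{11}$$
By definition,
$$\widehat D(\theta)-D(\theta)=\Xi+\max_f\{Z_f-\Gamma(f)\}.$$

To bound the maximum from above, use (10) and the inequality $z-s/4\le z^2/s$ for $s>0$:
$$\max_f\{Z_f-\Gamma(f)\}\le2\tau+\sum_f\frac{Z_f^2}{d(f)+\tau}.$$
By (11), the right side has expectation at most $C|\mathcal S|/N$.

From below, the maximum is at least $-|Z_f|-\Gamma(f)$ for each candidate $f$. By (10) and (11),
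$$\mathbb E|Z_f|+\Gamma(f)\le C\big(d(f)+1/N\big).$$
The conditional mean error is therefore at most
$$C\Big(h\sqrt{T/N}+\frac{|\mathcal S|}N+\min_fd(f)\Big).$$
Average over the frozen codes, apply (9), and divide by $T$. ∎

*Proof of Theorem IV.2.* Lemma III.1 and the choice of the weights $\omega_j$ give
$$\Big|h^{-2}\sum_j\omega_jD(jh)-J^{(H)}\Big|\le CTh^{\beta-1}.$$
Combining this with Proposition IV.1,
$$\mathbb E|\widehat I-I|\le\eta(T)+C\left\{h^{\beta-1}+\frac1{h\sqrt n}+\frac{|\mathcal S|}{nh^2}+\min_{\varepsilon\in\mathcal S}\Big(\frac{|\mathcal S|R}{n\varepsilon^2}+\varepsilon^{2\beta-2}\Big)\right\}.$$

Write $\bar T=T\log^6n$. Let $R'=R$ in case (a) and $R'=R\log n$ in case (b). The dyadic set has at most $1+(\log_2n)/(2\beta)\le\log n$ elements, so $|\mathcal S|R\le R'$ in both cases.

Since $h\le n^{-1/(2\beta)}$ and $h^{-2}\le n^{1/\beta}+\bar T$, the first three terms in braces total at most
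$$C\Big(n^{-(\beta-1)/(2\beta)}+\sqrt{\bar T/n}+\bar TR'/n\Big).$$
The set $\mathcal S$ contains a point within a factor of two of $\min\{(R'/n)^{1/(2\beta)},\bar\varepsilon\}$. At that point the last term is at most
$$C\big((R'/n)^{1-1/\beta}+\bar TR'/n\big).$$
The sum of these bounds is at most $C\,\mathcal E(n,R',\bar T)$. ∎

## Appendix C. Proof of the Converse

The proof combines two ways of keeping a perturbation small with two testing problems. The four combinations give the four quantities
$$n^{-(\beta-1)/(2\beta)},\qquad (R/n)^{(\beta-1)/\beta},\qquad\sqrt{\frac L{n\log n}},\qquad\frac{LR}{n\log n}.\tag{12}$$
Their sum is at least $\mathcal E(n,R,L/\log n)$. Hence $\Delta$ is at most $4c$ times one of them.

*Step 1 (the sources).* Let $Y_t=(A_t,K_t,U_t,W_t)\in\{\pm1\}^4$. Given the past, the four signs are independent, with the following means:
$$A_t:\ \frac\theta4,\qquad K_t:\ 0,\qquad U_t:\ \frac{U_{t-L}+\sigma\theta}2,$$
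$$W_t:\ K_{t-L}\big(b\theta+\phi(\theta)\,\zeta_t\,\xi(K_{t-L+1:t-1})\big).$$
The ingredients are as follows.

- The constant $\sigma$ is $0$ or $1/2$, and $b=\sigma\sqrt{2/3}$.
- The function $\xi$ takes values in $\{\pm1\}$.
- The gate $\zeta_t\in\{0,1\}$ is a fixed function of $A_{t-L:t-1}$.
- The function $\phi$ satisfies $\phi(0)=0$, $|\phi|\le1/4$, and $|\phi^{(j)}|\le1$ for $1\le j\le\beta$.

All means lie in $[-3/4,3/4]$, and every transition probability is at least $\frac38\cdot\frac12\cdot\frac18\cdot\frac18>2^{-9}$. We take the unique stationary version. The *null source* is the one with $\phi=0$.

We next identify the law of the first $L$ observations. The processes $A$, $K$ and $U$ are independent. The last consists of $L$ independent interleaved chains, each with stationary mean $\sigma\theta$.

Realize $W_t=K_{t-L}W_t'$, where $W_t'$ is a function of $A_{t-L:t-1}$, $K_{t-L+1:t-1}$ and an auxiliary uniform variable. Condition on $A$, $U$, the auxiliary variables and $(K_t)_{t\ge1}$. Then $W_L$ determines $K_0$, after which $W_{L-1}$ determines $K_{-1}$, and so on. The map $K_{1-L:0}\mapsto W_{1:L}$ is thus a bijection, and $W_{1:L}$ is conditionally uniform.

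Consequently $Y_1,\dots,Y_L$ consist of independent signs, with means $(\theta/4,0,\sigma\theta,0)$. It follows that $G_t$ is bounded, for all $t$, by a constant depending only on $\beta$. This gives Assumption II.2.

A sign with mean $m(\theta)$ has Fisher information $m'^2/(1-m^2)$. With $a:=\phi'(0)$, we obtain
$$I_t=\tfrac1{16}+\sigma^2\quad(t\le L),\qquad I_t=I=\tfrac1{16}+\tfrac{\sigma^2}3+\mathbb E_0(b+a\zeta_t\xi)^2\quad(t>L).$$
Since $\sigma^2/3+b^2=\sigma^2$, the null source has constant $I_t$. A perturbed source has the same $I_t$ for $t\le L$, and its rate exceeds the null rate by
$$\mathbb E_0\big(2ab\,\zeta_t\xi+a^2\zeta_t\big).\tag{13}$$
We will make (13) equal to $\Delta$, which gives $|I_t-I|\le\Delta$ for all $t$.

*Step 2 (keeping the perturbation small).* Let $0<a\le1/4$. We use one of two mechanisms.

*(O) Oscillation.* Take $\zeta_t=1$ and $\phi(\theta)=aw\sin(\theta/w)$ with $w=a^{1/(\beta-1)}$. The derivative bounds hold, and
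$$|\phi(\theta)\zeta_t|\le\mu:=a^{\beta/(\beta-1)}.$$

*(G) Gating.* Take $\phi(\theta)=a\theta$ and
$$\zeta_t=\mathbf 1\Big\{\Big|\sum_{i=1}^LA_{t-i}\Big|\le2\sqrt L\Big\}.$$
Chebyshev's inequality gives $P_0(\zeta_t=1)\ge3/4$.

Put $w=20\sqrt{(\log n)/L}$. If $|\theta|>w$, the event $\zeta_t=1$ requires a one-sided deviation of at least $3\sqrt{L\log n}$. By Hoeffding's inequality its probability is at most $n^{-4}$.

An experiment has at most $n$ nonempty runs, each of length at most $n$. We may therefore suppress the perturbation in all runs with $|\theta|>w$. This changes the law of the experiment by at most $n^{-2}$ in total variation. In the modified experiment, the perturbation is bounded by
$$\mu:=a\min\{1,w\}.$$
In Steps 3 and 4, mechanism (G) refers to this modified experiment.

*Step 3 (two candidates).* Take $\sigma=1/2$ and $\xi=1$. Then (13) equals $(2ab+a^2)P_0(\zeta_t=1)$, which is at least $a/2$. It therefore equals $\Delta$ for some $a\le2\Delta$.

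If two signs have means in $[-3/4,3/4]$ that differ by at most $\mu$, their KL divergence is at most $3\mu^2$. By the chain rule, the divergence between the null and perturbed experiments is at most $3n\mu^2$ under any adaptive strategy. If $n\mu^2\le1/100$, Pinsker's inequality bounds their total variation distance by $1/8$.

For small $c$, the condition $n\mu^2\le1/100$ holds in each of the following cases:

- under (O), when $\Delta\le4c\,n^{-(\beta-1)/(2\beta)}$;
- under (G), when $\Delta\le4c\sqrt{L/(n\log n)}$.

*Step 4 (many candidates).* Take $\sigma=0$ and $m=\lfloor R\rfloor$. For a map $F:\{\pm1\}^{L-1}\to\mathbb F_2^m$, to be chosen below, put
$$\xi_v(k):=(-1)^{\langle v,F(k)\rangle},\qquad v\in\mathbb F_2^m .$$
Together with the null source, this gives $2^m+1\le e^R$ candidates. For every $v$, expression (13) equals $a^2P_0(\zeta_t=1)$. It equals $\Delta$ for some $a$ with $a^2\le2\Delta$.

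Suppose that $n\mu^2\le m/100$. For small $c$, this holds in each of the following cases:

- under (O), when $\Delta\le4c(R/n)^{(\beta-1)/\beta}$;
- under (G), when $\Delta\le4c\,LR/(n\log n)$.

We dominate every adaptive experiment by a fixed one. Reveal independent fair signs $k_1,\dots,k_n$, and write $k^{(i)}:=k_{i-L+1:i-1}$ for $L<i\le n$. Reveal also conditionally independent signs $Z_i$, with mean $\mu\xi_v(k^{(i)})$ under candidate $v$ and mean zero under the null.

These data generate the answers to any strategy, as follows.

- The $i$th observation requested overall uses $k_i$ as its $K$ coordinate.
- Its $A$ and $U$ coordinates are generated from their known laws.
- If it is at position $t\le L$ of its run, its $W$ coordinate is a fresh fair sign.
- If $t>L$, we set $W_t=K_{t-L}Z_iZ_i'$. Here $Z_i'$ is a fresh sign with mean $\phi(\theta)\zeta_t/\mu$, or with mean zero if the perturbation is suppressed.

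This rule does not depend on the candidate, and it gives the correct law under each one.

Given $k_{1:n}$, the likelihood ratio of the uniform mixture over $v$ to the null is
$$2^{-m}\sum_v\prod_i\big(1+\mu\xi_v(k^{(i)})Z_i\big)=\sum_E\mu^{|E|}\,\mathbf 1\Big\{\sum_{i\in E}F(k^{(i)})=0\Big\}\prod_{i\in E}Z_i,$$
where $E$ ranges over the subsets of $\{L+1,\dots,n\}$. The conditional $\chi^2$ divergence is therefore
$$\sum_{E\ne\emptyset}\mu^{2|E|}\,\mathbf 1\Big\{\sum_{i\in E}F(k^{(i)})=0\Big\}.$$
Choose $F$ uniformly at random. If the windows $k^{(i)}$ are distinct, the mean of this divergence over $F$ is at most
$$2^{-m}\big((1+\mu^2)^n-1\big)\le2^{-m}(e^{m/100}-1)\le\tfrac1{100}.$$

Two windows at different positions coincide with probability $2^{-(L-1)}$, even if they overlap. The windows are therefore distinct except with probability at most $n^22^{-L}\le1/n$.

Total variation is at most $\frac12\sqrt{\chi^2}$, so its mean over $F$ is at most $1/20+1/n$. Fix an $F$ for which this bound holds. The choice does not depend on the estimator.

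*Step 5 (conclusion).* Select the construction that corresponds to the largest quantity in (12). Since $\Delta\le c$, the requirement $a\le1/4$ holds for small $c$. Including the modification in (G), the null experiment and the mixture of alternatives are within total variation distance $1/2$. Every alternative has rate $I_{\rm null}+\Delta$. Hence
$$\mathbb E_{\rm null}|\widehat I-I_{\rm null}|+\mathbb E_{\rm mix}|\widehat I-I_{\rm null}-\Delta|\ge\Delta/2,$$
so some member has mean error at least $\Delta/4$. The uniform mixture over the family is a compressor with redundancy at most $R$. This proves Theorem IV.3(a).

For part (b), use independent signs with mean $\theta/2$ or $\theta/2+\phi(\theta)$, where $\phi$ is given by (O) and $n\mu^2=1/100$. Their rates differ by at least $a$. Steps 3 and 5 then give the claim. ∎

## Appendix D. Proofs of the Corollaries

*Proof of Corollary IV.4.* For (a), apply Theorem IV.2(a) with $T=L$, together with Theorem IV.3(a). In the stated range, $\mathcal E(n,R,L/\log n)\le4$, so the minimum with $1$ affects only the constant.

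For (b), take $T=L=\lceil n^{\kappa/\alpha}\rceil$ and $R=n^\gamma$. The definition of $\kappa$ makes each of
$$n^{-(\beta-1)/(2\beta)},\qquad(R/n)^{(\beta-1)/\beta},\qquad\sqrt{T/n},\qquad TR/n$$
of order at most $n^{-\kappa}$, and at least one of them is of exactly that order. Since $\eta(T)\le n^{-\kappa}$, Theorem IV.2 gives the upper bound.

For the lower bound, apply Theorem IV.3(a) with $\Delta=c\,n^{-\kappa}/\log n$. For large $n$ we have $\Delta\le L^{-\alpha}$. The resulting sources have $|I_t-I|\le\Delta$ for $t\le L$ and $I_t=I$ for $t>L$, so they belong to $\mathcal C$. ∎

*Proof of Corollary V.1.* Use CTW of depth $H$ and pool its counts over the runs. Pad the past of each run with a start symbol, as in [8].

A finite past either ends in a leaf of the source's tree or is itself an internal node. The law of a run is thus described by the same tree with one extra leaf, carrying the start symbol, below each internal node. The enlarged tree has at most $2S$ leaves and at most $3S$ nodes.

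The CTW bounds [7] charge at most $\log2$ per node and $O(|\mathcal Y|\log n)$ per leaf. Hence $R=O(S|\mathcal Y|\log n)$, whatever the depth.

For the stated horizons, $\eta(T)=0$ and $T\log^6n\le n^{1/\beta}$. Theorem IV.2(b) gives the claim once $R\log n\le n^{(\beta-1)/(2\beta)}$. ∎

*Proof of Corollary V.2.* In this proof, constants may depend on the model class.

*Step 1 (smoothness and truncation bias).* Stability of filter derivatives is known in greater generality [16]. We include the argument needed here.

Let $\pi_t$ be the law of $X_t$ given $Y_{1:t-1}$, and equip signed measures with the total variation norm. For fixed observations,
$$\pi_{t+m}=\Phi_\theta(\pi_t),\qquad\Phi_\theta(\pi):=\frac{\pi M_\theta}{\pi M_\theta\mathbf 1},$$
where $M_\theta$ is the product of the kernels $\mathsf b_\theta(x,Y_i)\mathsf a_\theta(x,x')\,dx'$ for $t\le i<t+m$.

The map $\Phi_\theta$ first reweights $\pi$ by the function $M_\theta\mathbf 1$, whose values differ by a factor of at most $\delta^{-4}$. It then applies the $m$ transition kernels of the chain conditioned on these observations. Each of them dominates $\delta^2$ times a fixed probability measure. The differential in $\pi$ therefore satisfies
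$$\|\mathrm d\Phi_\theta\|\le2\delta^{-4}(1-\delta^2)^m .$$

Fix $m$ so that this is at most $1/2$. Since $\pi M_\theta\mathbf 1\ge\delta^m$, each partial derivative of $\Phi$ of order at most $\beta$ in $\theta$ is uniformly bounded. By the chain rule,
$$\partial_\theta^j\pi_{t+m}=\mathrm d\Phi_\theta(\pi_t)\,\partial_\theta^j\pi_t+\Psi_j,$$
where $\Psi_j$ is a polynomial with bounded coefficients in the derivatives of lower order.

The stationary law $\pi_1$ has bounded derivatives by the implicit function theorem, because $\mathsf a_\theta$ contracts measures of mass zero by the factor $1-\delta$. The same then holds for $\pi_2,\dots,\pi_m$. Induction on $j$ now bounds $\partial_\theta^j\pi_t$ uniformly in $t$ for $j\le\beta$. Since $g_t=\log\pi_t(\mathsf b_\theta(\cdot,Y_t))$, the envelopes $G_t$ are uniformly bounded.

Next, compare two filters driven by the same observations. Let $d_0$ be the distance between them, and $d_1$ the distance between their first derivatives. After $m$ steps these distances are at most $d_0/2$ and $d_1/2+Cd_0$, respectively. Both therefore decay geometrically. Apply this to the filters started at times $1$ and $2$. Stationarity gives $|I_{t+1}-I_t|\le C\rho^t$ for some $\rho<1$. Thus the rate exists, and $\eta(T)\le C\rho^T$.

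*Step 2 (redundancy).* Consider two models whose transition and emission densities lie in $[\delta,1/\delta]$ and differ by at most $u$ in the supremum norm. By contraction, their stationary densities differ by at most $Cu$. The chain rule bounds the divergence between their joint laws of hidden states and observations by $Cu^2$ per time step. Data processing gives the same bound for the observations alone.

The uniform mixture over a $u$-net of size $\mathcal N(u)$, chosen within the class, therefore has redundancy
$$R\le\log\mathcal N(u)+Cnu^2 .$$
In case 1, the choice $u=n^{-1/2}$ gives $R=O(\log n)$. In case 2, put $\bar k=k+\max\{k,k'\}$. The entropy bound for Hölder balls [17] is $\log\mathcal N(u)\le Cu^{-\bar k/s}$. It gives $R=O(n^{\bar k/(2s+\bar k)})$, and this exponent is below $1/2$.

Countably many such classes cover all the models in the statement. They are indexed by the number of states or the hidden dimension, together with rational values of $\delta$, the radius and $s>\bar k/2$. Mix their compressors with fixed positive weights. This adds only a class-dependent constant to $R$, and the resulting compressor depends only on $\mathcal Y$ and $n$.

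With $T=\lceil\log^2n\rceil$, every term in Theorem IV.2(b) is $O(n^{-(\beta-1)/(2\beta)})$. ∎
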